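# A Short Proof of Over-Smoothing for General Graph Convolutional Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang, Rong, Xu, Sun and Huang showed that generic GCN, GCN with bias, ResGCN and APPNP obey a common over-smoothing inequality. We prove it in two steps, each a single chain of inequalities. First, the Rayleigh principle shows that the top eigenspace of the propagation matrix is closed under absolute values, and hence under ReLU. Second, we compare an entire layer with the same layer evaluated at projected inputs. Neither step uses a basis of the eigenspace, the components of the graph, or the Perron–Frobenius theorem. The spectral facts from which earlier proofs start follow from the first step in a few lines. All constants are unchanged, and one three-node graph gives equality for all four models at every depth.

## 1 Introduction

Graph Convolutional Networks (GCNs) [2] compute node features by alternating neighborhood averaging with learned transformations. As layers accumulate, the features may retain little beyond the degree and connected component of each node. This effect is called *over-smoothing* [3].

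Oono and Suzuki [4] quantified it by the distance from the features to a subspace $\mathcal M$. The General Over-Smoothing Theorem of Huang et al. [1, Theorem 2] extends their estimate to networks with biases and skip connections. Its proof imports an explicit basis of $\mathcal M$ from [4], establishes four inequalities for the operations inside a layer, and combines them model by model. Most of the effort goes into ReLU, for which the distance is expanded over components, channels and signs. Later treatments of ReLU are shorter, but those we know still start from non-negative eigenvectors.

This suggests a question: *does the proof need to know what the eigenvectors look like?*

It does not. The top eigenspace consists of the maximizers of a Rayleigh quotient with non-negative coefficients, and taking absolute values cannot lower that quotient. So ReLU preserves $\mathcal M$. A layer evaluated at projected inputs therefore lands in $\mathcal M$, and it only remains to bound the distance from this point to the true output.

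This note provides:

- a proof of the inequality of [1] for all four models at once, on any graph with non-negative weights, connected or not;
- the spectral gap and the explicit form of $\mathcal M$ as consequences of the same lemma that handles ReLU, so that nothing is assumed from spectral graph theory;
- an example proving the equality claim, which [1] states without proof.

## 2 Related Work

**Over-smoothing.** Li et al. [3] analyzed linear propagation. Oono and Suzuki [4] included ReLU and weight matrices, and discussed the tightness of their bound. The theorem proved here is due to Huang et al. [1]. Their results on DropEdge are separate statements and are not treated here.

**Simplified proofs.** Cai and Wang [6] give a short argument for the Dirichlet energy. This is a different quantity, and converting it to the distance from $\mathcal M$ costs graph-dependent constants. Yang et al. [7] treat ReLU by splitting a vector into positive and negative parts and choosing an adapted orthonormal basis. Wang et al. [8] locate the projected output of ReLU on a sphere.

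The closest work, and the simplest earlier argument we know, is that of Zhang, Deidda, Higham and Tudisco [9, Theorem 3.2]. They observe that a 1-Lipschitz activation which preserves the line through a dominant eigenvector cannot increase the distance to that line. Our second step is their nearest-point idea applied to a whole layer. Section 4.2 compares the two proofs.

**Other related works.** Replacing a vector by its absolute value in a Rayleigh quotient is a classical device. It underlies the usual proof of the Perron–Frobenius theorem for symmetric matrices (see, e.g., [10]), and Lemma 1 and Appendix B follow that tradition. Our point is that this device already settles the non-linear part of the over-smoothing theorem, before any eigenvector has been identified.

## 3 Preliminaries

### 3.1 Notation and spectral analysis

Let $A\in\mathbb R^{N\times N}$ be the symmetric, entrywise non-negative adjacency matrix of a graph, and let $D$ be its degree matrix. Put
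$$\hat D=D+I,\qquad \hat A=\hat D^{-1/2}(A+I)\hat D^{-1/2}.$$
Let $\lambda_1\le\dots\le\lambda_N$ be the eigenvalues of $\hat A$. Write $U$ for the eigenspace of $\lambda_N$ and $P$ for the orthogonal projection onto $U$. Set
$$\lambda=\max\{|\lambda_n|:\lambda_n\ne\lambda_N\},$$
with $\lambda=0$ if the set is empty.

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_2$ for the largest singular value, and $\mathbf 1$ for the all-ones column. The absolute value and the ReLU function $\sigma(x)=(x+|x|)/2$ act entrywise.

Besides $\|XW\|\le\|X\|\,\|W\|_2$, we use two facts that hold for every real symmetric matrix, by orthogonal diagonalization:

- **(F1)** $x^\top\hat Ax\le\lambda_N\|x\|^2$, with equality exactly when $x\in U$.
- **(F2)** $\|\hat Ax\|\le\lambda\|x\|$ when $x\perp U$.

The next result is [4, Proposition 1]. It is the starting point of the proof in [1]. Here it is a by-product, derived in Appendix B.

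**Theorem 1 (Spectrum of $\hat A$).** *We have $\lambda_N=1$ and $\lambda<1$. If $u_1,\dots,u_M$ are the indicator vectors of the connected components, then $\hat D^{1/2}u_1,\dots,\hat D^{1/2}u_M$ form a basis of $U$.*

### 3.2 Variants of GCN

The features are $H_l\in\mathbb R^{N\times C}$, the weights are $W_l\in\mathbb R^{C\times C}$, and the biases are $b_l\in\mathbb R^{1\times C}$. Let $\alpha,\beta\in[0,1]$. The models of [1] are as follows.

**Generic GCN** [2]: $\;H_{l+1}=\sigma(\hat AH_lW_l)$.

**GCN with bias (GCN-b):** $\;H_{l+1}=\sigma(\hat AH_lW_l+\mathbf 1b_l)$.

**ResGCN** [2]: $\;H_{l+1}=\sigma(\hat AH_lW_l)+\alpha H_l$.

**APPNP** [5]: $\;H_{l+1}=(1-\beta)\hat AH_l+\beta H_0$.

Each has the form $H_{l+1}=F(H_l,B)$, where
$$F(H,B)=\phi(\hat AHW+B)+aH \tag{1}$$
and the parameters are:

| Model | $\phi$ | $W$ | $B$ | $a$ |
|---|---|---|---|---|
| GCN | $\sigma$ | $W_l$ | $0$ | $0$ |
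| GCN-b | $\sigma$ | $W_l$ | $\mathbf 1b_l$ | $0$ |
| ResGCN | $\sigma$ | $W_l$ | $0$ | $\alpha$ |
| APPNP | identity | $(1-\beta)I$ | $\beta H_0$ | $0$ |

## 4 Analyses

This section states the theorem and compares its proof with earlier ones.

### 4.1 Over-smoothing of general models

**Definition 1 (Subspace).** Let $\mathcal M$ be the space of $N\times C$ matrices whose columns lie in $U$, and let
$$d_{\mathcal M}(H)=\min_{Y\in\mathcal M}\|H-Y\|=\|H-PH\|.$$

In [1], $\mathcal M$ is described both through the top eigenspace and through the vectors $\hat D^{1/2}u_m$. Theorem 1 shows that the descriptions agree.

**Definition 2 (Cuboid).** For $r\ge0$, let $\mathcal O(\mathcal M,r)=\{H:d_{\mathcal M}(H)\le r\}$.

Put $s=\sup_l\|W_l\|_2$ and $\delta=\sup_l d_{\mathcal M}(\mathbf 1b_l)$, both assumed finite.

**Theorem 2 (General over-smoothing [1]).** *For each of the four models, every input $H_0$ and every $l\ge0$,*
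$$d_{\mathcal M}(H_{l+1})-r\le v\,\big(d_{\mathcal M}(H_l)-r\big), \tag{2}$$
*with the following constants:*

- *GCN: $v=s\lambda$ and $r=0$;*
- *GCN-b: $v=s\lambda$ and $r=\delta/(1-v)$, where $v\neq1$ so that $r$ is defined;*
- *ResGCN: $v=s\lambda+\alpha$ and $r=0$;*
- *APPNP: $v=(1-\beta)\lambda$ and $r=\beta\,d_{\mathcal M}(H_0)/(1-v)$.*

*Here $\lambda<1$, and each model can attain equality in (2).*

Inequality (2) is proved in Appendix A, the bound $\lambda<1$ in Appendix B, and the equality claim in Section 5.

**Remark 1.** If $v<1$, iteration gives $d_{\mathcal M}(H_l)-r\le v^l(d_{\mathcal M}(H_0)-r)$. Shrinking $H-PH$ shows that any $H$ lies within distance $\max\{d_{\mathcal M}(H)-r,0\}$ of $\mathcal O(\mathcal M,r)$. Hence the features approach the cuboid geometrically.

**Remark 2.** For GCN-b the proof gives $d_{\mathcal M}(H_{l+1})\le v\,d_{\mathcal M}(H_l)+\delta$ for every $v$, including $v=1$.

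### 4.2 Discussions

**This proof vs. Huang et al.** The proof in [1] has three stages: Theorem 1, quoted from [4]; four inequalities for $d_{\mathcal M}$, covering propagation, weights, ReLU and sums; and one derivation per model. Appendix A needs none of these stages. In particular, it never estimates the distance from an intermediate matrix to $\mathcal M$. The expansion over components, channels and signs disappears, together with the Cauchy–Schwarz step that ends it.

**This proof vs. Zhang et al.** The theorem in [9] concerns a single dominant eigenvector and layers without bias or skip connection. For GCN, its hypothesis is checked by invoking Perron–Frobenius and then the positive homogeneity of the activation. The activation and the linear map are estimated separately.

For generic GCN on a connected graph, with the spectral facts granted, that proof and ours are of similar length. The saving is in the complete theorem. To reach it along the route of [9], one first proves Theorem 1 by an independent argument. One then uses the disjoint supports of its basis vectors to handle several components, and finally adds the bias and skip terms by subadditivity.

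Here the dependence is reversed. Invariance under ReLU comes first, from the single line (3), whatever the dimension of $U$. Theorem 1 is then read off from that invariance. One observation thus serves both the non-linear and the spectral part, and one estimate covers every model.

## 5 An Exact Example

Take $C=1$ and
$$A=\begin{pmatrix}0&1&1/2\\ 1&0&1/2\\ 1/2&1/2&0\end{pmatrix},\qquad \hat D=\operatorname{diag}(5/2,\,5/2,\,2).$$
The matrix $\hat A$ fixes $\hat D^{1/2}\mathbf 1$, annihilates $(1,-1,0)^\top$, and has trace $13/10$. Its eigenvalues are therefore $0$, $3/10$ and $1$, so $\lambda=3/10$. The vector $\mathbf 1$ is orthogonal to $(1,-1,0)^\top$ and is not a multiple of $\hat D^{1/2}\mathbf 1$. Hence $x=\mathbf 1-P\mathbf 1$ is non-zero and satisfies $\hat Ax=\lambda x$.

Fix any $s>0$ and $\alpha,\beta\in[0,1]$, with $s\lambda\ne1$ for GCN-b. Choose $H_0=\mathbf 1$, $W_l=s$ and $b_l=1$. Then $B=t\mathbf 1$ in (1), where $t=0,1,0,\beta$ for the four models in order. In each case $v=\lambda W+a$ and $(1-v)r=t\|x\|$.

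All entries stay non-negative, so ReLU acts as the identity. Apply $I-P$, which commutes with $\hat A$, to (1). By induction,
$$H_l-PH_l=k_lx,\qquad k_0=1,\qquad k_{l+1}=vk_l+t\ge0.$$
Thus $d_{\mathcal M}(H_{l+1})=v\,d_{\mathcal M}(H_l)+(1-v)r$, which is equality in (2) at every layer. The radius is positive for GCN-b when $s\lambda<1$, and for APPNP when $\beta>0$.

## 6 Conclusion

The general over-smoothing inequality follows from two facts: absolute values preserve the top eigenspace, and ReLU is 1-Lipschitz. The first also yields the spectral gap and the description of the limit space by degrees and components. The whole theorem therefore rests on nothing deeper than the diagonalization of a symmetric matrix.

## Appendix A: Proof of Theorem 2

**Lemma 1.** *If $y\in U$, then $|y|\in U$, and hence $\sigma(y)=(y+|y|)/2\in U$.*

*Proof.* The entries of $\hat A$ are non-negative and $|y|$ has the same norm as $y$. So, by (F1),
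$$\lambda_N\|y\|^2=y^\top\hat Ay\le|y|^\top\hat A\,|y|\le\lambda_N\|y\|^2. \tag{3}$$
Thus $|y|$ attains equality in (F1). ∎

*Proof of (2).* The linear space $\mathcal M$ is preserved by $Y\mapsto\hat AYW=\lambda_NYW$, and by $\phi$ according to Lemma 1. Hence $F(PH,PB)\in\mathcal M$. Using that $\phi$ is 1-Lipschitz in each entry, and then (F2) on the columns of $H-PH$, we get
$$
\begin{aligned}
d_{\mathcal M}(F(H,B))
&\le\|F(H,B)-F(PH,PB)\|\\
&\le\|\hat A(H-PH)W\|+\|B-PB\|+a\|H-PH\|\\
&\le(\lambda\|W\|_2+a)\,d_{\mathcal M}(H)+d_{\mathcal M}(B).
\end{aligned}
$$
In every row of the table in Section 3.2, $\lambda\|W\|_2+a\le v$ and $d_{\mathcal M}(B)\le(1-v)r$. Take $H=H_l$ and subtract $r$. ∎

## Appendix B: Proof of Theorem 1

Since $(A+I)u_m=\hat Du_m$, the matrix $\hat A$ fixes each of the linearly independent vectors $\hat D^{1/2}u_m$. It also fixes their sum $e=\hat D^{1/2}\mathbf 1$, whose entries are positive.

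**Largest eigenvalue.** Take $0\ne y\in U$. Lemma 1 and symmetry give
$$\lambda_N\,e^\top|y|=e^\top\hat A|y|=e^\top|y|>0.$$
So $\lambda_N=1$, and $U$ contains $e$ and every $\hat D^{1/2}u_m$.

**Gap.** Let $x$ be a unit eigenvector for $\lambda_1$. By (F1),
$$1+\lambda_1\ge\sum_{i,j}\hat A_{ij}\big(|x_ix_j|+x_ix_j\big)\ge2\sum_i\hat A_{ii}x_i^2>0.$$
All eigenvalues other than $1$ therefore lie in $(-1,1)$, so $\lambda<1$.

**Basis.** Take $y\in U$ and a node $i$. By Lemma 1, $w=|y-(y_i/e_i)e|$ lies in $U$, so
$$0=w_i=\sum_j\hat A_{ij}w_j.$$
Every term is non-negative, so $w_j=0$ for each neighbor $j$ of $i$. That is, $y_j/e_j=y_i/e_i$. This ratio is then constant on each component, and $y$ is a combination of the vectors $\hat D^{1/2}u_m$. ∎
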